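\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Optimal quantum algorithms for combinatorial group testing and search with wildcards in any number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much adaptivity quantum algorithms need for two problems studied by Ambainis and Montanaro. In combinatorial group testing, at most $k$ special items among $n$ must be found by asking whether chosen subsets contain a special item. We show that $O(k)$ quantum queries suffice even if they are all made at the same time. This is optimal, and improves on the $O(k \log k)$ queries used by Fourier sampling. The algorithm avoids collecting the items like coupons by entangling its queries. It rests on a random design in which one extra special item changes the parity of the answers with probability very close to $1/2$, however many special items are already present. We go on to show that with $r$ rounds of queries the complexity of group testing is $\Theta(k/r+\sqrt{k})$, for every $r \ge 1$. For the second problem, search with wildcards on $n$ bits, the complexity is $\Theta(n/r + \sqrt{n})$.
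\end{abstract}


\section{Introduction}

Ambainis and Montanaro~\cite{am14} gave quantum algorithms for two problems of identifying a hidden string $x \in \{0,1\}^n$. In {\em combinatorial group testing} (CGT), $x$ contains at most $k$ ones, and a query returns the OR of any chosen bits of $x$. In {\em search with wildcards}, $x$ is arbitrary, and a query reports whether a guess for any chosen bits of $x$ is entirely correct. Belovs~\cite{belovs15} later showed that the quantum query complexities of these problems are $\Theta(\sqrt{k})$ and $\Theta(\sqrt{n})$. All of these algorithms make their queries one after another. Here we determine what happens when the queries must be made in a limited number of rounds.

The most important case is that of a single round. The CGT algorithm of~\cite{am14} repeats a one-query Fourier sampling subroutine, which returns a constant expected number of random special items. Items that have been found are left out of later queries. In a single round this cannot be done, and the algorithm becomes a coupon collector, needing $\Theta(k \log k)$ queries to see every item. As far as we know, this is the best previous non-adaptive upper bound, while the lower bound is $\Omega(k)$~\cite{belovs15}. One might expect the logarithm to be necessary. Indeed, in $O(k)$ independently chosen random tests, a constant fraction of the special items will typically have no effect on any answer. Our first result is that the logarithm can nevertheless be removed.

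\begin{thm}
\label{thm:one}
There is a non-adaptive quantum algorithm which solves CGT with bounded error using $O(k)$ queries. More generally, for $k \ge 2$ and $0<\epsilon<1/2$, failure probability $\epsilon$ can be achieved with
\[ O\left(k + \frac{k \log(1/\epsilon)}{\log k}\right) \]
non-adaptive queries. The algorithm never reports an item that is not special.
\end{thm}

In particular, $O(k)$ queries suffice for failure probability $k^{-c}$, for any constant $c$. The bound does not depend on $n$, and the algorithm does not need to know the exact number of special items. Classically, $\Omega(k \log(n/k))$ queries are required even with full adaptivity.

The algorithm applies Fourier sampling once, to the parity of {\em all} the answers, over a carefully chosen distribution on lists of $O(k)$ queries. An item is then detected if its effect on this parity averages to zero. Thus we do not need every item to affect some answer in a typical list. We need it to affect an odd number of answers exactly half of the time. This is easy to arrange when the number of special items is known. The main work is to arrange it for all numbers from $0$ to $k$ at once (Lemma~\ref{lem:design}), which we do by placing a very small fraction of the items in a very large number of queries.

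Theorem~\ref{thm:one} is also the ingredient needed to settle every other number of rounds.

\begin{thm}
\label{thm:rounds}
Let $1 \le k \le n$. For every $r \ge 1$, the number of quantum queries needed to solve CGT with bounded error in $r$ rounds is $\Theta(k/r + \sqrt{k})$. If instead each round may contain at most $p$ queries, where $1 \le p \le k$, the number of rounds needed is $\Theta(\sqrt{k/p})$. Both statements also hold for search with wildcards, with $n$ in place of $k$.
\end{thm}

All implied constants are absolute. So $r$ rounds save a factor of $\Theta(r)$ over one round, up to the point where the fully adaptive complexity is reached. We prove Theorem~\ref{thm:one} in Sections~\ref{sec:one} and~\ref{sec:design}. The upper bounds of Theorem~\ref{thm:rounds} are proven in Section~\ref{sec:rounds}, and the lower bounds, which are comparatively simple, in Section~\ref{sec:lower}.


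\subsection{Related work}

The following lines of work are the closest to ours.

\begin{itemize}
\item Belovs~\cite{belovs15} obtained his $O(\sqrt{k})$-query algorithm for CGT from the dual adversary bound, and in the same paper proved the $\Omega(k)$ non-adaptive lower bound. We use his algorithm as a black box in Section~\ref{sec:rounds}; Theorem~\ref{thm:one} does not depend on it. More recently, Cornelissen et al~\cite{cornelissen25} gave another proof of the $O(\sqrt{n})$ bound for search with wildcards, and studied restrictions on which sets of bits may be queried. Their algorithms are fully adaptive.

\item Fourier sampling goes back to Bernstein and Vazirani~\cite{bv97}. It was used to find the relevant variables of a junta by At{\i}c{\i} and Servedio~\cite{atici07}, and applied to CGT in~\cite{am14}. The fact that it never returns an irrelevant variable, which we use twice, comes from these works. Arunachalam et al~\cite{arunachalam20} showed that coupon collecting can remain expensive in the quantum setting: when $n \ge 2k$, learning a $k$-subset of $[n]$ from copies of the uniform superposition over it takes $\Theta(k \log k)$ copies.

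\item Zalka~\cite{zalka99} determined the parallel complexity of unstructured search, and Jeffery, Magniez and de Wolf~\cite{jeffery17} developed the adversary method for parallel queries. CGT with $k$ special items among $k+1$ is unstructured search, so for CGT alone the $\Omega(\sqrt{k/p})$ bound can be derived from~\cite{zalka99}. We prove it for the more restricted problem of search with wildcards, by a parallel version of the adversary argument in~\cite{am14}.

\item Finally, our design cancels the error made at one level by using a rarer and more expensive level. This general idea is familiar from Bernoulli factories~\cite{nacu05} and unbiased multilevel estimation~\cite{rhee15}, although we use no results from these areas.
\end{itemize}


\subsection{Preliminaries and notation}

We follow the notation of~\cite{am14}. Thus $[n] = \{1,\dots,n\}$, $|x|$ is the Hamming weight of $x$, $x_S$ is the restriction of $x$ to $S \subseteq [n]$, and a {\em 1-index} of $x$ is an $i$ with $x_i=1$. In both problems the goal is to output $x$.

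\begin{itemize}
\item COMBINATORIAL GROUP TESTING. It is promised that $|x| \le k$. A query is a set $S \subseteq [n]$, and its answer is $\bigvee_{i \in S} x_i$.
\item SEARCH WITH WILDCARDS. There is no promise on $x$. A query is a pair $(S,z)$ with $z \in \{0,1\}^{|S|}$, and its answer is 1 if $x_S = z$ and 0 otherwise.
\end{itemize}

The oracle $O_x$ adds the answer, modulo 2, to a target qubit. An {\em $r$-round} algorithm applies $O_x^{\otimes p_1},\dots,O_x^{\otimes p_r}$ in turn, with arbitrary unitaries independent of $x$ before, between and after them, and then measures. The numbers $p_t$ are fixed in advance, and the number of queries is $\sum_t p_t$. An algorithm is {\em non-adaptive} if $r=1$, and has {\em bounded error} if it succeeds with probability at least $2/3$ on every input.

As observed in~\cite{am14}, search with wildcards on $n$ bits reduces to CGT on $2n$ bits with $k=n$. Replace each bit $x_i$ with the pair $(x_i,1-x_i)$. A CGT query which contains both members of a pair has answer 1, and any other CGT query is the negation of a wildcard query. The simulation is query for query, so it preserves rounds. It therefore suffices to prove upper bounds for CGT and lower bounds for search with wildcards.

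For a real random variable $X$ we write $\|X\| = (\E X^2)^{1/2}$. We will use a standard consequence of the Efron--Stein inequality~\cite{efron81}: if $X$ is a function of $m$ independent random variables, and changing any one of them changes $X$ by at most $D$, then $\|X - \E X\| \le D\sqrt{m}$.


\section{Group testing in one round}
\label{sec:one}

A {\em design with $q$ queries} is a probability distribution $\nu$ on subsets of $[q]$. We think of each index $i \in [n]$ as independently drawing a set $c_i \sim \nu$, which lists the queries that contain $i$. If $x$ has $m$ ones, then the set of queries with answer 0 is distributed as
\[ N_m := [q] \setminus (c_1 \cup \dots \cup c_m). \]
A further 1-index, with set $c$, would change exactly $|c \cap N_m|$ of the answers. We therefore define
\[ g(N) := \E_{c \sim \nu} (-1)^{|c \cap N|} \quad (N \subseteq [q]), \qquad b_m := \E\, g(N_m)^2, \]
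and call $b_m$ the {\em bias} of the design at weight $m$. The algorithm is based on the following result, whose proof we postpone to Section~\ref{sec:design}.

\begin{lem}
\label{lem:design}
For every $k \ge 2$ there is a design with $O(k)$ queries such that $b_m \le 2^{O(\sqrt{\log k})}/k$ for all $0 \le m \le k$.
\end{lem}

The bias has a direct quantum meaning: it is the probability of overlooking an item.

\begin{lem}
\label{lem:sample}
Given a design with $q$ queries, there is a non-adaptive quantum algorithm which makes $q$ queries and outputs a set of 1-indices of $x$. Each 1-index is missing from the output with probability exactly $b_{|x|-1}$.
\end{lem}

\begin{proof}
Write $\ket{\nu} = \sum_{c \subseteq [q]} \sqrt{\nu(c)} \ket{c}$, a state of $q$ qubits. The algorithm is as follows.

\begin{enumerate}
\item Prepare $n$ registers, each in the state $\ket{\nu}$. View a basis state $\ket{c_1}\dots\ket{c_n}$ as an $n \times q$ binary matrix. Its $j$'th column describes the set $S_j = \{i : j \in c_i\}$.
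\item Query all $q$ columns in parallel, with each target qubit in the state $(\ket{0}-\ket{1})/\sqrt{2}$. This multiplies the basis state by $(-1)^{|\bigcup_{i : x_i = 1} c_i|}$.
\item Apply the measurement $\{\proj{\nu}, I - \proj{\nu}\}$ to each register. Output the set of indices for which the second outcome occurs.
\end{enumerate}

If $x_i=0$, the phase does not depend on $c_i$. Register $i$ then remains in the state $\ket{\nu}$, and $i$ is not output. Now suppose that $x_i=1$, and let $N$ be the complement of the union of the sets $c_{i'}$ over the other 1-indices $i'$. The phase is $(-1)^{q-|N|} (-1)^{|c_i \cap N|}$. Applying $\bra{\nu}$ to register $i$ therefore leaves the other registers in the unnormalised state
\[ \sum_{(c_{i'})_{i' \neq i}} (-1)^{q-|N|}\, g(N) \bigotimes_{i' \neq i} \sqrt{\nu(c_{i'})} \ket{c_{i'}}. \]
The squared norm of this state is $\E\, g(N_{|x|-1})^2 = b_{|x|-1}$.
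\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
There is a constant $k_0$ such that, for $k \ge k_0$, the design of Lemma~\ref{lem:design} has $b_m \le k^{-1/2}$ for all $m \le k$. As $k$ is only an upper bound on $|x|$, we may assume that $k \ge k_0$. Run $t = \lceil 2 \log(k/\epsilon)/\log k \rceil$ independent copies of the algorithm of Lemma~\ref{lem:sample} in parallel, and take the union of their outputs. The union contains only 1-indices, and the probability that it omits one is at most $k \cdot k^{-t/2} \le \epsilon$. The number of queries is $O(kt)$.
\end{proof}

It is instructive to see what happens under the stronger promise $|x|=k$. Take $q = \lceil k/\ln 2 \rceil$ and let $\nu$ be uniform on singletons, so that the queries form a random partition of $[n]$. Then $g(N) = 1 - 2|N|/q$. The fraction $|N_{k-1}|/q$ has mean $(1-1/q)^{k-1} = 1/2 + O(1/k)$ and variance $O(1/k)$, so $b_{k-1} = O(1/k)$. Two copies of this design thus recover $x$ with probability $1-O(1/k)$. For general $m$, however, $g(N_m)$ is close to $1-2e^{-m/q}$, which vanishes at only one point. We need to make it nearly vanish on a whole interval.


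\section{The design problem}
\label{sec:design}

We now prove Lemma~\ref{lem:design}, starting with an informal description of the construction. Suppose that we have a pool of queries, each of which has answer 0 with probability $u$. An index which joins one random query from this pool contributes a factor of about $1-2u$ to $g$. In a pool whose queries are $2^j$ times as dense, the probability of answer 0 is $u^{2^j}$. An index which picks $d$ queries from such a pool, and joins each with probability $1/2$, contributes a factor of about $(1-u^{2^j})^d$. An index which joins no queries contributes 1. By choosing randomly between these behaviours, we can make $g$ approximately proportional to
\[ 1 - (2u-1) \sum_j P_j(1-u^{2^j}) \]
for any polynomials $P_j$ with non-negative coefficients. The number of queries needed is governed by the average value of $d$, and hence by $\sum_j P_j'(1)$. So we would like to represent $1/(2u-1)$ in this form, on an interval, while keeping $\sum_j P_j'(1)$ finite.

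For integers $j \ge 4$, set
\[ D_j := 4^j \cdot 2^{2^{j-2}}. \]
We make no attempt to optimise constants.

\begin{lem}
\label{lem:poly}
There are polynomials $P_4, P_5, \dots$ with non-negative coefficients such that $\deg P_j \le D_j$, $P_4(0)=1$, $\sum_{j \ge 4} P_j'(1) < \infty$, and
\[ \left| 1 - (2u-1) \sum_{j=4}^J P_j\big(1-u^{2^j}\big) \right| \le 24 \exp(-4^J) \]
for all $J \ge 4$ and all $u \in [2^{-1/4},1]$.
\end{lem}

\begin{proof}
Let $\phi(w) = 1 - \sqrt{1-w}$. The power series of $\phi$ has non-negative coefficients and no constant term, and converges on $[0,1]$. Define power series $F_0(w) = \sum_{d \ge 0} (2w)^d$ and $F_{j+1} = F_j \circ \phi$. Every series in this proof has non-negative coefficients, so sums may be rearranged freely when evaluating at points of $[0,1]$. In particular,
\begin{equation}
\label{eq:closed}
F_j(w) = \frac{1}{2(1-w)^{1/2^j} - 1} \qquad \text{whenever $w \in [0,1]$ and $(1-w)^{1/2^j} > 1/2$.}
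\end{equation}

Set $R_4 = F_4$. Given $R_j$, write $R_j = P_j + T_j$, where $P_j$ consists of the terms of degree at most $D_j$ and $T_j$ is the remaining tail, and set
\[ R_{j+1} = T_j \circ \phi. \]
Clearly $P_4(0)=1$. By induction, each coefficient of $R_j$ lies between 0 and the corresponding coefficient of $F_j$. For $j \ge 4$ we have $D_j^{1/2^j} = 2^{2j/2^j + 1/4} \le 2^{3/4}$, so (\ref{eq:closed}) gives
\begin{equation}
\label{eq:six}
R_j(1-1/D_j) \le \frac{1}{2^{1/4}-1} < 6.
\end{equation}

We first bound the tails. All terms of $T_j$ have degree greater than $D_j$, and $(1-1/D_j)^{D_j} \ge 1/4$. So, for $1/D_j \le v \le 1$,
\begin{equation}
\label{eq:tail}
T_j(1-v) \le \left( \frac{1-v}{1-1/D_j} \right)^{D_j} T_j(1-1/D_j) \le 24\, e^{-v D_j}.
\end{equation}

Next we bound the polynomials. All terms of $P_j$ have degree at most $D_j$, so $P_j(1) \le 4 R_j(1-1/D_j)$. For $j \ge 5$ we have $D_{j-1}/\sqrt{D_j} = 2^{j-2} \ge 1$, and (\ref{eq:tail}) yields
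\[ P_j(1) \le 4 R_j(1-1/D_j) = 4\, T_{j-1}\big(1-D_j^{-1/2}\big) \le 96 \exp(-2^{j-2}). \]
Hence $P_j'(1) \le D_j P_j(1) \le 96 \cdot 4^j (2/e)^{2^{j-2}}$ for $j \ge 5$, which is summable.

Finally, fix $u \in [2^{-1/4},1]$ and write $w_j = 1-u^{2^j}$. Since $\phi(w_{j+1}) = w_j$, we have $T_j(w_j) = R_{j+1}(w_{j+1})$. Starting from (\ref{eq:closed}) and applying this repeatedly,
\[ \frac{1}{2u-1} = R_4(w_4) = \sum_{j=4}^J P_j(w_j) + T_J(w_J). \]
Now $u^{2^J} \ge 2^{-2^{J-2}} = 4^J/D_J$, so $T_J(w_J) \le 24\exp(-4^J)$ by (\ref{eq:tail}). Multiplying through by $2u-1 \in (0,1]$ completes the proof.
\end{proof}

It remains to turn these polynomials into a design, and to control the errors caused by rounding and by random fluctuations.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $J \ge 4$ be the least integer with $4^J \ge \ln k$. Then $2^J = O(\sqrt{\log k})$, and so $D_J = 2^{O(\sqrt{\log k})}$. Throughout the proof, $j$ ranges over $\{4,\dots,J\}$. Write $P_j(w) = \sum_d p_{j,d} w^d$, and define
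\[ Z = 1 + \sum_j P_j(1), \qquad a_j = \frac{P_j'(1)}{Z}, \qquad \beta = \frac{1-1/Z}{7k}, \qquad \beta_j = 1-(1-\beta)^{2^j}. \]
As $P_4(0)=1$, we have $Z \ge 2$. Thus
\[ \frac{1}{14k} \le \beta \le \beta_j \le 2^j \beta \le \frac{2^j}{7k}. \]

{\bf The design.} The queries are divided into disjoint pools. Pool 0 contains $L_0 = 7k$ queries, and pool $j$ contains
\[ L_j = \left\lfloor \frac{a_j}{2\beta_j} \right\rfloor + 1 \]
queries. Since $L_j \le 7k a_j + 1$, and $\sum_j a_j = O(1)$ by Lemma~\ref{lem:poly}, the total number of queries is $O(k)$. A set $c \sim \nu$ is generated as follows.

\begin{enumerate}
\item With probability $1/Z$, output the empty set. Otherwise choose a {\em type}, so that type $(j,d)$ occurs with overall probability $p_{j,d}/Z$.
\item Let $c$ consist of one uniformly random query from pool 0.
\item Repeat $d$ times, independently: pick a uniformly random query from pool $j$, and with probability $1/2$ toggle its membership of $c$.
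\end{enumerate}

Fix a set $N$, and let $\tilde{u}_0$ and $\tilde{u}_j$ be the fractions of pool 0 and pool $j$ that lie in $N$. Step 2 changes the sign of $(-1)^{|c \cap N|}$ with probability $\tilde{u}_0$, and each repetition in step 3 changes it with probability $\tilde{u}_j/2$. These events are independent given the type, so we have exactly
\begin{equation}
\label{eq:g}
g(N) = \frac{1}{Z} \Big( 1 - (2\tilde{u}_0-1) \sum_j P_j(1-\tilde{u}_j) \Big).
\end{equation}

{\bf The fractions are close to their targets.} Now fix $0 \le m \le k$ and take $N = N_m$. Set $u = (1-\beta)^m$, and note that $u \ge 1-k\beta \ge 6/7 > 2^{-1/4}$. A given query in pool 0 belongs to $c$ with probability $\beta$, so $\E \tilde{u}_0 = u$. Changing one of $c_1,\dots,c_m$ changes $\tilde{u}_0$ by at most $1/L_0$. Hence
\begin{equation}
\label{eq:pool0}
\| \tilde{u}_0 - u \| \le \frac{1}{7\sqrt{k}}.
\end{equation}

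A given query in pool $j$ belongs to $c$ if it is toggled an odd number of times, which happens with probability
\[ \gamma_j = \sum_d \frac{p_{j,d}}{Z} \cdot \frac{1-(1-1/L_j)^d}{2}. \]
For $d \le D_j$ we have $\frac{d}{L_j}\big(1-\frac{D_j}{2L_j}\big) \le 1-(1-1/L_j)^d \le \frac{d}{L_j}$. As $\sum_d d\, p_{j,d}/Z = a_j$, it follows that
\[ \frac{a_j}{2L_j}\left(1 - \frac{D_j}{2L_j}\right) \le \gamma_j \le \frac{a_j}{2L_j}. \]
The definition of $L_j$ gives $\beta_j - \beta_j/L_j \le a_j/(2L_j) \le \beta_j$. Combining these inequalities,
\[ 0 \le \beta_j - \gamma_j \le \frac{\beta_j}{L_j} + \frac{\beta_j D_j}{2L_j} \le \frac{\beta_j D_j}{L_j}. \]
Now $\E \tilde{u}_j = (1-\gamma_j)^m$ and $u^{2^j} = (1-\beta_j)^m$, so these two quantities differ by at most $k \beta_j D_j/L_j \le 2^j D_j/L_j$. Also, each of $c_1,\dots,c_m$ contains at most $D_j$ queries from pool $j$, so changing one of them changes $\tilde{u}_j$ by at most $D_j/L_j$. Thus $\|\tilde{u}_j - u^{2^j}\| \le (\sqrt{k}+2^j) D_j/L_j$. Using $a_j/L_j \le 2\beta_j \le 2^j/k$, we obtain
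\begin{equation}
\label{eq:poolj}
a_j \big\|\tilde{u}_j - u^{2^j}\big\| \le \frac{2 \cdot 4^j D_j}{\sqrt{k}}.
\end{equation}
Observe that $L_j$ has cancelled. This matters because the highest pools may contain very few queries.

{\bf The bias.} We can rewrite (\ref{eq:g}) as
\begin{align*}
Z g(N) ={}& \Big( 1 - (2u-1)\sum_j P_j\big(1-u^{2^j}\big) \Big) + 2(u - \tilde{u}_0) \sum_j P_j(1-\tilde{u}_j) \\
& + (2u-1) \sum_j \Big( P_j\big(1-u^{2^j}\big) - P_j(1-\tilde{u}_j) \Big).
\end{align*}
By Lemma~\ref{lem:poly}, the first term has absolute value at most $24\exp(-4^J) \le 24/k$. On $[0,1]$ we have $0 \le P_j \le P_j(1)$ and $0 \le P_j' \le P_j'(1)$. Dividing by $Z$, we get
\[ |g(N)| \le \frac{24}{k} + 2|\tilde{u}_0 - u| + \sum_j a_j \big|\tilde{u}_j - u^{2^j}\big|. \]
By the triangle inequality, (\ref{eq:pool0}) and (\ref{eq:poolj}),
\[ \sqrt{b_m} = \|g(N_m)\| \le \frac{24}{k} + \frac{1 + 2J\, 4^J D_J}{\sqrt{k}} = \frac{2^{O(\sqrt{\log k})}}{\sqrt{k}}, \]
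which proves the lemma.
\end{proof}


\section{Algorithms with several rounds}
\label{sec:rounds}

We turn to the upper bounds in Theorem~\ref{thm:rounds}. The plan is to split the input into $p$ blocks and run the following algorithm on all of them at once.

\begin{thm}[Belovs {\cite[Theorem 3]{belovs15}}]
\label{thm:belovs}
For all $n$ and $h \ge 1$, there is a quantum algorithm which solves CGT on $n$-bit strings of weight at most $h$ with bounded error, using $O(\sqrt{h})$ queries.
\end{thm}

The algorithm will fail on some blocks, and making it succeed on all of them by repetition would cost a factor of $\log p$. Nor can we afford to check its outputs one index at a time. We therefore first modify it so that its failures are harmless.

\begin{lem}
\label{lem:onesided}
For all $n$ and $h \ge 1$, there is a quantum algorithm which makes $O(\sqrt{h})$ queries and, on every input $x \in \{0,1\}^n$, outputs only 1-indices of $x$. If $|x| \le h$, it outputs all of them with probability at least $24/25$.
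\end{lem}

\begin{proof}
Reduce the error in Theorem~\ref{thm:belovs} to $1/100$ by a majority vote, and let $A_x$ be the resulting unitary, with initial state $\ket{0}$ and all measurements deferred. Let $M$ apply the phase $(-1)^{|y|}$ when the output register contains $y$, and set $V_x = A_x^\dagger M A_x$. Then $V_x$ uses $O(\sqrt{h})$ queries, and $(-1)^{|x|} \bra{0} V_x \ket{0} \ge 49/50$ whenever $|x| \le h$.

For $s \in \{0,1\}^n$, let $x \wedge s$ denote the bitwise AND. A query $S$ to $x \wedge s$ is the same as the query $\{i \in S : s_i=1\}$ to $x$. We can thus prepare the state
\[ \frac{1}{\sqrt{2^n}} \sum_{s \in \{0,1\}^n} \ket{s}\, V_{x \wedge s}\ket{0}. \]
Apply a Hadamard gate to each qubit of the first register, measure it, and output the positions of the ones. If $x_i=0$ then $V_{x \wedge s}$ does not depend on $s_i$, so $i$ is never output. If $|x| \le h$, the amplitude of $\ket{x}\ket{0}$ just before the measurement is
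\[ \frac{1}{2^n} \sum_s (-1)^{|x \wedge s|} \bra{0} V_{x \wedge s} \ket{0} \ge \frac{49}{50}, \]
and $(49/50)^2 > 24/25$.
\end{proof}

\begin{lem}
\label{lem:parallel}
For $1 \le p \le k$, CGT can be solved with bounded error in $O(\sqrt{k/p})$ rounds of at most $p$ queries each.
\end{lem}

\begin{proof}
Set $l = \lceil \log_4(k/p) \rceil$ and $k_s = k/4^s$. The algorithm maintains a set $I$ of known 1-indices, which is initially empty, and consists of Stages $0,\dots,l$.

{\bf Stage $s$ ($s<l$).} Repeat the following $s+2$ times.
\begin{enumerate}
\item Assign each index in $[n] \setminus I$ to one of $p$ blocks, independently and uniformly.
\item Run the algorithm of Lemma~\ref{lem:onesided} on all the blocks in parallel, with $h = \lceil 20 k_s/p \rceil$.
\item Add all the outputs to $I$.
\end{enumerate}

{\bf Stage $l$.} Run the algorithm of Theorem~\ref{thm:one} on $[n] \setminus I$, with weight bound $2p$ and $\epsilon = 1/4$, and add the output to $I$. Its $O(p)$ queries can be spread over $O(1)$ rounds.

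The set $I$ only ever contains 1-indices. Suppose that at most $k_s$ of the 1-indices are unknown when Stage $s<l$ begins, and consider one which is still unknown at the start of some repetition. The expected number of other 1-indices in its block is at most $k_s/p$. By Markov's inequality, the block has weight greater than $h$ with probability at most $1/20$. So, whatever has happened before, the repetition misses this index with probability at most $1/20 + 1/25 < 1/10$.

It follows that the expected number of unknown 1-indices after the stage is at most $k_s 10^{-(s+2)}$. The probability that this number exceeds $k_{s+1}$ is thus at most $4 \cdot 10^{-(s+2)}$. These probabilities sum to less than $1/20$. If none of these events occurs, at most $k_l \le p$ of the 1-indices are unknown when Stage $l$ begins. The overall failure probability is therefore at most $1/20 + 1/4 < 1/3$.

For $s<l$ we have $k_s > p$, and hence $h \le 21 k_s/p$. The number of rounds is
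\[ O(1) + \sum_{s<l} (s+2) \cdot O\big(2^{-s}\sqrt{k/p}\big) = O\big(\sqrt{k/p}\big). \qedhere \]
\end{proof}

To obtain the upper bound for a given number of rounds $r$, let $C \ge 1$ be a constant such that Lemma~\ref{lem:parallel} uses at most $C\sqrt{k/p}$ rounds. If $r \le C$, use Theorem~\ref{thm:one}, which makes $O(k) = O(k/r)$ queries (for $k=1$, use the weight bound 2). Otherwise, use Lemma~\ref{lem:parallel} with $p = \lceil C^2 k/r^2 \rceil \le k$. This takes at most $r$ rounds, and makes at most $C\sqrt{kp} = O(k/r + \sqrt{k})$ queries in total.


\section{A matching lower bound}
\label{sec:lower}

The lower bound applies to any distribution of the queries between the rounds. We use the adversary method of Ambainis~\cite{ambainis02}, with the same pairs of inputs as in~\cite{am14}.

\begin{lem}
\label{lem:lower}
If a bounded-error quantum algorithm for search with wildcards on $n$ bits makes $p_t$ queries in round $t$, for $t=1,\dots,r$, then
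\[ \sum_{t=1}^r \sqrt{p_t} \ge \frac{\sqrt{n}}{70}. \]
\end{lem}

\begin{proof}
Let $\ket{\psi_x}$ be the current state of the algorithm on input $x$. Let $W = \sum_{\{x,y\}} |\ip{\psi_x}{\psi_y}|$, where the sum is over the $n2^{n-1}$ edges of the hypercube. Initially every term is 1. At the end every term is at most $2\sqrt{2}/3$, because a measurement distinguishes $\ket{\psi_x}$ from $\ket{\psi_y}$ with error at most $1/3$. Only the queries can change $W$.

Consider a round with $p \ge 1$ queries. For each list $\tau$ of $p$ wildcard queries, let $\alpha_{x,\tau}$ be the norm of the component of $\ket{\psi_x}$ in which the query registers contain $\tau$. Thus $\sum_\tau \alpha_{x,\tau}^2 = 1$. Say that $\tau$ {\em separates} an edge if some query in $\tau$ has different answers at its two endpoints. The round changes $W$ by at most
\begin{equation}
\label{eq:change}
\sum_\tau \; \sum_{\{x,y\} \text{ separated by } \tau} 2 \alpha_{x,\tau} \alpha_{y,\tau}.
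\end{equation}

Fix $\tau$. For each separated edge, choose one query which separates it, and direct the edge from the endpoint with answer 1 to the endpoint with answer 0. Every vertex has out-degree at most $n$. On the other hand, if $y$ fails to match a query $(S,z)$, then at most one neighbour of $y$ matches it. So every vertex has in-degree at most $p$. For an edge directed from $x$ to $y$, use the inequality
\[ 2\alpha_{x,\tau}\alpha_{y,\tau} \le \sqrt{p/n}\; \alpha_{x,\tau}^2 + \sqrt{n/p}\; \alpha_{y,\tau}^2. \]
The inner sum in (\ref{eq:change}) is then at most $2\sqrt{np} \sum_x \alpha_{x,\tau}^2$, so the whole sum is at most $2^{n+1}\sqrt{np}$. Adding up over the rounds,
\[ 2^{n+1} \sqrt{n} \sum_t \sqrt{p_t} \ge \big(1 - 2\sqrt{2}/3\big)\, n 2^{n-1}. \]
The lemma follows as $(1-2\sqrt{2}/3)/4 > 1/70$.
\end{proof}

If every $p_t$ is at most $p$, Lemma~\ref{lem:lower} gives $r = \Omega(\sqrt{n/p})$. In general, it gives $\sum_t p_t \ge \sqrt{n}/70$ directly, and $\sum_t p_t \ge n/(4900r)$ by Cauchy--Schwarz. For $2 \le k \le n$, CGT contains search with wildcards on $\lfloor k/2 \rfloor$ bits, and for $k=1$ at least one query is needed. This completes the proof of Theorem~\ref{thm:rounds}.


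\section{Outlook}

The algorithm of Theorem~\ref{thm:one} entangles its queries with one another. Are $\Omega(k \log k)$ non-adaptive queries necessary, for large $n$, if the queries must be prepared in a product state but may be measured jointly? We also do not know the complexity of {\em exact} non-adaptive CGT. Our design makes $g$ small, but does not make it vanish.

Lemma~\ref{lem:lower} holds for rounds of arbitrary sizes, whereas our algorithms use rounds of equal size. It is natural to ask whether, for a large enough constant $C$, every sequence $p_1,\dots,p_r$ with $\sum_t \sqrt{p_t} \ge C\sqrt{k}$ suffices for CGT.

Finally, Theorem~\ref{thm:one} says that the OR, or equivalently the AND, of at most $k$ unknown variables can be learned with $O(k)$ non-adaptive quantum membership queries. It would be interesting to know for which other juntas, such as the majority functions studied in~\cite{belovs15}, the coupon collector's logarithm can be removed in the same way.


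\begin{thebibliography}{99}

\bibitem{ambainis02}
A.~Ambainis. Quantum lower bounds by quantum arguments. {\em J. Comput. Syst. Sci.}, 64(4):750--767, 2002.

\bibitem{am14}
A.~Ambainis and A.~Montanaro. Quantum algorithms for search with wildcards and combinatorial group testing. {\em Quantum Inf. Comput.}, 14(5--6):439--453, 2014. arXiv:1210.1148.

\bibitem{arunachalam20}
S.~Arunachalam, A.~Belovs, A.~M. Childs, R.~Kothari, A.~Rosmanis, and R.~de~Wolf. Quantum coupon collector. In {\em Proc. TQC}, 2020.

\bibitem{atici07}
A.~At{\i}c{\i} and R.~A. Servedio. Quantum algorithms for learning and testing juntas. {\em Quantum Inf. Process.}, 6:323--348, 2007. arXiv:0707.3479.

\bibitem{belovs15}
A.~Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. {\em Comput. Complexity}, 24(2):255--293, 2015. arXiv:1311.6777.

\bibitem{bv97}
E.~Bernstein and U.~Vazirani. Quantum complexity theory. {\em SIAM J. Comput.}, 26(5):1411--1473, 1997.

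\bibitem{cornelissen25}
A.~Cornelissen, N.~S. Mande, S.~Patro, N.~Raja, and S.~Sanyal. Quantum search with generalized wildcards. In {\em Proc. TQC}, 2026. arXiv:2511.04669.

\bibitem{efron81}
B.~Efron and C.~Stein. The jackknife estimate of variance. {\em Ann. Statist.}, 9(3):586--596, 1981.

\bibitem{jeffery17}
S.~Jeffery, F.~Magniez, and R.~de~Wolf. Optimal parallel quantum query algorithms. {\em Algorithmica}, 79(2):509--529, 2017.

\bibitem{nacu05}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. {\em Ann. Appl. Probab.}, 15(1A):93--115, 2005.

\bibitem{rhee15}
C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. {\em Oper. Res.}, 63(5):1026--1043, 2015.

\bibitem{zalka99}
C.~Zalka. Grover's quantum searching algorithm is optimal. {\em Phys. Rev. A}, 60(4):2746--2751, 1999.

\end{thebibliography}

\end{document}
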